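# When Does Feature Dropout Help? A Sharp Threshold and Exponential Speedups in Linear Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When does corrupting one feature help a contrastive model learn another? Tamkin, Glasgow, He and Goodman proved that it helps for one gradient step in a linear Gaussian model, provided the weights are small, the second feature is barely learned, and the first is already noisy. We replace these assumptions with a necessary and sufficient condition. Every amount of noise helps, for every batch size and every configuration of the remaining features, exactly when each of the two features contributes at most 1 to the expected similarity of a positive pair. We then analyze the entire gradient flow. For fixed batch size and no weight decay, we determine the long-run learning rate of each feature up to a constant factor, and find that noise on $n$ dominant features increases it exponentially in $n$. From a random initialization with $K$ features, noise can reduce the time needed to learn a weak feature from $\exp(\Omega(K/\log K))$ to $O(\log K)$.

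## 1 Introduction

A contrastive model learns by matching two views of the same input. If a few features suffice for the match, the model has little reason to learn the others. Tamkin et al. (2022) proposed that augmentations counter this through **feature dropout**: damaging an easy feature restores the pressure to learn the rest.

Their main theorem supports this proposal in a linear model. It says that adding noise to one feature improves the expected alignment of another after a small gradient step. The theorem requires the second feature to have small weights that are nearly orthogonal to the ground truth. It is vacuous when the first feature is perfectly preserved across views, which is the case they simulate. Their evidence about longer training comes from those simulations.

Here, we first find the **exact threshold** for the one-step statement (Theorem 2.1). The condition involves one number per feature and has no unspecified constant. It allows perfectly preserved features, well-aligned features and weights of arbitrarily large norm. Beyond the threshold, noise can strictly hurt.

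We then turn to the **whole trajectory**. Features are learned at a rate governed by an explicit product over all the view correlations (Theorem 2.2), so the gains from corrupting different features multiply. From a random initialization, a weak feature can remain at chance for a nearly exponential time without noise, yet be learned in logarithmic time with it (Theorem 2.3).

## 2 Theoretical Analysis of Noise in the Linear Contrastive Model

### 2.1 Data Model and Setting

We use the model of Tamkin et al. (2022). There are $K$ features, with unit directions $\mu_k\in\mathbb R^d$ and correlations $\alpha_k\in[0,1]$. A positive pair $u,v\in\mathbb R^{K\times d}$ has rows drawn independently over $k$ as
$$
(u_k,v_k)\sim\mathcal N\left(0,\begin{pmatrix}I_d&\alpha_k\mu_k\mu_k^T\\ \alpha_k\mu_k\mu_k^T&I_d\end{pmatrix}\right).
$$
An encoder $\Theta$ with rows $\theta_k$ maps $u$ to $(\theta_k^Tu_k)_{k\in[K]}$. Progress on feature $k$ is measured by the angle
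$$
\psi_k=\arccos\frac{|\mu_k^T\theta_k|}{\|\theta_k\|}.
$$
The best linear probe for the label $\operatorname{sign}(\mu_k^Tu_k)$ has error $\psi_k/\pi$ (Tamkin et al., 2022, Lemma E.1).

**Training.** On a fresh batch of $m\ge2$ independent pairs, the similarities and the loss are
$$
z_{ij}=\sum_k(\theta_k^Tu_k^{(i)})(\theta_k^Tv_k^{(j)}),\qquad
\mathcal L=-\frac1m\sum_i\log\frac{e^{z_{ii}}}{\sum_je^{z_{ij}}}.
$$
A gradient step with weight decay $\lambda\ge0$ is $\Theta^+=\Theta-\eta(\nabla\mathcal L+\lambda\Theta)$. We write $L=\mathbb E\mathcal L$.

**Noise.** Adding noise with parameter $\beta\in[0,1)$ to feature $k'$ replaces $v_{k'}$ by $\beta v_{k'}+\sqrt{1-\beta^2}\,\xi$, for an independent $\xi\sim\mathcal N(0,I_d)$. This changes $\alpha_{k'}$ to $\beta\alpha_{k'}$. Tildes mark quantities computed with noise. We say that the noise *helps* feature $k$ if $\mathbb E\tilde\psi_k^+<\mathbb E\psi_k^+$ for all sufficiently small $\eta>0$, and that it *hurts* if the reverse strict inequality holds.

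### 2.2 Main Result

Define the *strength* of feature $k$ as
$$
a_k=\alpha_k(\mu_k^T\theta_k)^2.
$$
This is its contribution to $\mathbb Ez_{ii}$. Given two features $k\ne k'$, an *environment* is a choice of $m$, $\lambda$, $K$, and the correlations and weights of all the other features.

**Theorem 2.1 (Sharp threshold for noise to help).** *Fix the correlations and weights of two features $k\ne k'$, with $a_k,a_{k'},\psi_k>0$. Add noise with parameter $\beta$ to feature $k'$, and put $\bar a=\frac{1+\beta}{2}a_{k'}$.*

*(a) If $\max(a_k,\bar a)\le1$, the noise helps feature $k$ in every environment.*

*(b) If $\max(a_k,\bar a)>1$ and $a_k\ne\bar a$, the noise hurts feature $k$ in some environment.*

*Consequently, the noise helps for every $\beta\in[0,1)$ and in every environment if and only if*
$$
\alpha_k(\mu_k^T\theta_k)^2\le1\qquad\text{and}\qquad\alpha_{k'}(\mu_{k'}^T\theta_{k'})^2\le1. \tag{1}
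$$

For comparison, Theorem 4.1 of Tamkin et al. (2022) obtains the same conclusion when, for a large constant $C$,
$$
|\mu_k^T\theta_k|\le\frac{1-\alpha_{k'}^2}{C}\|\theta_k\|,\qquad
\|\theta_{k'}\|^3\le|\mu_{k'}^T\theta_{k'}|,\qquad
\|\theta_k\|^2\le\frac{\alpha_k(1-\alpha_{k'}^2)}{C}.
$$
(We give the second condition in the form used in their proof.) These conditions force $\|\theta_k\|,\|\theta_{k'}\|\le1$, which alone implies (1). Our assumption $a_k,a_{k'},\psi_k>0$ excludes only cases in which the first-order effect vanishes or the angle is not differentiable. Their proof needs the same exclusions.

Two extensions follow from the proof. First, noise can be added to any number of features other than $k$, provided each satisfies the condition in (a). Second, it can be all-or-nothing, like the learned augmentations observed by Tamkin et al. Resampling feature $k'$ independently in each view $v^{(i)}$, with any fixed positive probability, helps whenever $a_k\le1$ and $a_{k'}\le2$.

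### 2.3 Noise Accelerates the Whole Trajectory

We next study the small-step limit of training, the gradient flow $\dot\Theta=-\nabla L(\Theta)-\lambda\Theta$. The batch size in $L$ remains finite, and all rows are trained. Define
$$
\mathcal R(\alpha)=\frac{1}{1+\|\alpha\|_2}\prod_{l=1}^K\left(1-\frac{\alpha_l^2}{2}\right)^{1/2}.
$$

**Theorem 2.2 (Rate of feature learning).** *Start the flow at any point with $\mu_l^T\theta_l\ne0$ for all $l$. For every $k$ with $\psi_k(0)>0$:*

*(a) For all $t\ge0$, $\ \tan\psi_k(t)\le\tan\psi_k(0)\exp(-\alpha_k\mathcal R(\alpha)\,t/7)$.*

*(b) $\displaystyle\limsup_{t\to\infty}\frac1t\log\cot\psi_k(t)\le\alpha_k\big(12m\,\mathcal R(\alpha)+2\lambda\|\alpha\|_1\big)$.*

This theorem does not assume (1). For $\lambda=0$ and fixed $m$, it identifies the long-run rate as $\alpha_k\mathcal R(\alpha)$ up to a constant factor, uniformly in $K$, $d$, $\alpha$ and the initialization.

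Suppose that $\lambda=0$ and that, at any point in training, we begin adding noise to $n$ other features with $\alpha_l=1$. From then on, feature $k$ is learned at a rate that is at least
$$
\frac{(2-\beta^2)^{n/2}}{84m}
$$
times its long-run rate without noise. Thus every fixed amount of noise gives a speedup exponential in $n$.

The slow phase can begin while a weak feature is still at chance.

**Theorem 2.3 (Separation from random initialization).** *Fix $m\ge2$ and $\alpha_1\in(0,1)$. Let $\alpha_2=\dots=\alpha_K=1$, $d=K$ and $\lambda=0$. Draw the initial rows independently and uniformly from the sphere of radius $1/\log K$. For a universal $c>0$, the following hold with probability $1-o(1)$ as $K\to\infty$.*

*(a) Without noise, $\psi_1(t)=\pi/2-o(1)$ uniformly over $t\le\exp(cK/\log K)$.*

*(b) With noise $\beta=K^{-1/2}$ on features $2,\dots,K$, we have $\psi_1(t)\le1/K$ for all $t\ge105\,\alpha_1^{-1}\log K$. Moreover, $\psi_l(t)\le1/K$ for all $l\ge2$ and $t\ge105\sqrt K\log K$.*

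With noise, all $K$ downstream tasks are solved in time $O(\sqrt K\log K)$, including those whose features were corrupted. Appendix A contains the proofs, with an overview in Section A.3.

## 3 Related work

**Feature dropout.** The closest work is Tamkin et al. (2022). We take from it the model, the strategy of interpolating between noise levels, and the insight that the speed of alignment is tied to the probability of mismatching a pair. Their proof bounds the error terms of an expansion at small weights. We determine the sign of the exact expression. We know of no earlier necessary condition or trajectory guarantee for their model.

**Feature suppression.** Chen et al. (2021) study competing features empirically. Li et al. (2020) and Robinson et al. (2021) show that minima of contrastive losses can omit useful features. Xue et al. (2023) prove suppression for minimum-norm minimizers of the spectral contrastive loss and relate it to the choice of augmentation. Wen and Li (2021) show that augmentations steer the training of ReLU networks toward sparse features and away from dense noise. In our setting every feature with $\alpha_k>0$ is eventually aligned, and suppression takes the form of a delay, which we quantify.

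**Gradient starvation.** In supervised learning, an easy feature can shrink the cross-entropy gradient available to others (Tachet et al., 2018; Pezeshki et al., 2021). LaBonte and Muthukumar (2026) prove that SGD prioritizes a shortcut feature in an XOR model. Theorems 2.2 and 2.3 give a contrastive counterpart in which the augmentation controls the slowdown.

**Tools.** We use Gaussian differentiation in the style of Price (1958), the classical Gumbel representation of the softmax, and the variance inequality of Brascamp and Lieb (1976). The potential in the proof of Theorem 2.2(b) comes from the known correspondence between quadratic parameterizations and mirror descent (see Amid and Warmuth, 2020).

## 4 Discussion and Conclusion

In this model, the one-step benefit of feature dropout is guaranteed exactly up to strength 1. Over a full training run, the benefit can be exponential in the number of corrupted features.

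Several questions remain. The environments in Theorem 2.1(b) use many features and a large batch, so noise may help on a larger region when $K$ and $m$ are fixed. For a single prescribed $\beta$, we do not decide the case $a_k=\bar a>1$; the equivalence with (1) does not depend on it. The trajectory results concern gradient flow, and the two bounds in Theorem 2.2 match only for fixed $m$ and negligible weight decay. Finally, all our results use a linear encoder with a separate block for each feature.

## A Full proofs of the theorems

### A.1 Notation

Let $r_l=\|\theta_l\|^2$ and $s_l=(\mu_l^T\theta_l)^2$, so that $a_l=\alpha_ls_l\le\alpha_lr_l$. Let $\theta_l^\perp$ be the component of $\theta_l$ orthogonal to $\mu_l$. Rows equal to zero contribute nothing to the similarities and can be omitted.

By symmetry we consider only the first anchor. Write
$$
z_j=z_{1j},\qquad p_j=\frac{e^{z_j}}{\sum_ie^{z_i}},\qquad p=p_1,\qquad q=1-p,\qquad \ell=-\log p,\qquad \partial_j=\frac{\partial}{\partial z_j}.
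$$
Then $L=\mathbb E\ell$.

The variables $X_l=\theta_l^Tu_l^{(1)}/\|\theta_l\|$ and $Y_{lj}=\theta_l^Tv_l^{(j)}/\|\theta_l\|$ are jointly Gaussian and standard. The only nonzero correlations between them are $\mathbb EX_lY_{l1}=a_l/r_l$. We have $z_j=\sum_lr_lX_lY_{lj}$. Given $X=(X_l)_l$, the $z_j$ are therefore independent, with
$$
z_1\sim\mathcal N\Big(\sum_la_lX_l^2,\ \sum_l(r_l^2-a_l^2)X_l^2\Big),\qquad
z_j\sim\mathcal N\Big(0,\ \sum_lr_l^2X_l^2\Big)\quad(j\ge2). \tag{2}
$$
Finally, define
$$
A_k=\mathbb E\big[X_k^2(q+a_kpq)\big],\qquad
B_k=\mathbb E\Big[X_k^2\Big(1-\sum_jp_j^2\Big)\Big].
$$

### A.2 Preliminaries

Direct differentiation gives
$$
\partial_1\ell=-q,\qquad \partial_1q=-pq,\qquad \partial_1(pq)=pq(1-2p),\qquad \sum_j\partial_j^2\ell=1-\sum_jp_j^2,
$$
and $\partial_j^2q=pp_j(1-2p_j)$ for $j\ge2$. For $G\sim\mathcal N(0,1)$ and $\Delta>0$,
$$
\mathbb Ee^{(1-\Delta)G^2/2}=\Delta^{-1/2},\qquad \mathbb E\big[G^2e^{(1-\Delta)G^2/2}\big]=\Delta^{-3/2}. \tag{3}
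$$

We use two standard results. The first is the heat equation.

**Lemma A.1 (Gaussian differentiation).** *Let $z$ have independent Gaussian coordinates with $C^1$ means $\mathsf m_j(t)$ and variances $\mathsf v_j(t)\ge0$. If $f$ is smooth, and it and its derivatives have polynomial growth, then*
$$
\frac d{dt}\mathbb Ef(z)=\sum_j\mathbb E\big[\mathsf m_j'\,\partial_jf+\tfrac12\mathsf v_j'\,\partial_j^2f\big].
$$

We apply this conditionally on $X$, to functions with bounded derivatives. Differentiation then commutes with the expectation over $X$.

**Lemma A.2 (Brascamp and Lieb, 1976, Theorem 4.1).** *Let a real random variable $Y$ have density proportional to $e^{-V}$, with $V\in C^2$ and $V''>0$. For $f\in C^1$ of finite variance, $\operatorname{Var}f(Y)\le\mathbb E[f'(Y)^2/V''(Y)]$.*

### A.3 Approach and Lemmas

**Intuition for Theorem 2.1.** Feature $k$ aligns at a speed proportional to $A_k$. The effect of noise on $A_k$ is a weighted expectation of
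$$
(1-a_k\partial_1)(1-\bar a\,\partial_1)(pq).
$$
The second operator maps $pq$ to a positive function when $\bar a\le1$. After both operators are applied, the function can change sign, and the main work is to show that its expectation remains positive. For the converse, we build an environment in which $\partial_1$ acts as multiplication by any chosen $w\in(0,1)$. The effect then has the sign of $(1-wa_k)(1-w\bar a)$.

The lemmas in this section are proved in Section A.4.

**Lemma A.3 (Exact drift).** *We have*
$$
\nabla_{\theta_k}L=-2\alpha_kA_k\,\mu_k\mu_k^T\theta_k+2r_kB_k\,\theta_k.
$$
*If $0<\psi_k<\pi/2$, then*
$$
\mathbb E\psi_k^+=\psi_k-\eta\,\alpha_kA_k\sin(2\psi_k)+O(\eta^2). \tag{4}
$$
*The flow exists for all time. Along it, $\|\theta_k^\perp\|$ is nonincreasing, and neither $\mu_k^T\theta_k$ nor $\theta_k^\perp$ vanishes unless it does so initially. Whenever the logarithms are defined,*
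$$
\frac d{dt}\log\cot\psi_k=2\alpha_kA_k,\qquad
\frac d{dt}\log s_k=4(\alpha_kA_k-r_kB_k)-2\lambda,\qquad
\dot r_k=4(a_kA_k-r_k^2B_k)-2\lambda r_k. \tag{5}
$$

**Lemma A.4 (Positivity).** *Let $0<a\le1$ and $r>a$. Let $X,Y_1,\dots,Y_m$ be jointly Gaussian and standard, with $\mathbb EXY_1=a/r$ and all other correlations zero. For any $c\in\mathbb R^m$, set $z_j=c_j+rXY_j$. Then, for both $g=pq$ and $g=p^2q$,*
$$
\mathbb E\big[X^2(g-a\,\partial_1g)(z)\big]>0.
$$

**Lemma A.5 (Reversal).** *In the setting of Theorem 2.1, suppose that $(1-wa_k)(1-w\bar a)<0$ for some $w\in(0,1)$. Then $\tilde A_k<A_k$ in some environment.*

*Proof of Theorem 2.1.* By (4), noise helps if $\tilde A_k>A_k$ and hurts if $\tilde A_k<A_k$.

For (a), write $b=a_{k'}$ and $\tilde b=\beta b$, so that $\bar a=(b+\tilde b)/2$. For $t\in[0,1]$, modify (2) by letting feature $k'$ contribute to $z_1$ the conditional mean and variance
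$$
\big((1-t)\tilde b+tb\big)X_{k'}^2\qquad\text{and}\qquad\big(r_{k'}^2-(1-t)\tilde b^2-tb^2\big)X_{k'}^2.
$$
Call the resulting expectation $\mathbb E_t$. The function $t\mapsto\mathbb E_t[X_k^2(1-a_k\partial_1)q]$ equals $\tilde A_k$ at $0$ and $A_k$ at $1$. Lemma A.1 and $\partial_1q=-pq$ give
$$
\tilde A_k-A_k=(b-\tilde b)\int_0^1\mathbb E_t\big[X_{k'}^2X_k^2(g-a_k\partial_1g)\big]\,dt,
$$
where
$$
g=(1-\bar a\,\partial_1)(pq)=(1-\bar a)\,pq+2\bar a\,p^2q.
$$
Since $0<\bar a\le1$, this is a nonzero combination of $pq$ and $p^2q$ with nonnegative coefficients. Condition on all variables belonging to features other than $k$. Because $\psi_k>0$, we have $r_k>a_k$, so Lemma A.4 shows that the integrand is positive.

For (b), choose $1/w>1$ strictly between $a_k$ and $\bar a$, and apply Lemma A.5.

Finally, (1) implies the hypothesis of (a) for every $\beta$. If (1) fails, some $\beta$ close to 1 satisfies the hypothesis of (b). ∎

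For noise on several features, apply the inequality $\tilde A_k>A_k$ one feature at a time. Under random resampling, the law of the negative views is unchanged. The population loss, and hence the drift in (4), is then a convex combination of its values with no noise and with $\beta=0$. This proves the two extensions in Section 2.2.

**Intuition for Theorems 2.2 and 2.3.** No encoder can make mismatches much rarer than $\mathcal R(\alpha)$, and this keeps $A_k$ from being smaller. Conversely, the time average of $A_k$ is controlled by the loss, which training drives down to $O(m\mathcal R(\alpha))$.

**Lemma A.6 (Minimum speed).** *For every $\Theta$ and $k$, $A_k\ge\mathcal R(\alpha)/13$.*

**Lemma A.7 (An encoder with small loss).** *Let $r_l^*=2\alpha_l/(2-\alpha_l^2)$ and $\theta_l^*=\sqrt{r_l^*}\,\mu_l$. Then $L(\Theta^*)\le6m\,\mathcal R(\alpha)$.*

**Lemma A.8 (The loss limits the speed).** *Along the flow, $A_k\le L-\dot r_k/4$. Hence, if $0<\psi_k(0)<\pi/2$ and $t\ge t_0\ge 0$,*
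$$
\log\frac{\cot\psi_k(t)}{\cot\psi_k(t_0)}\le2\alpha_k\int_{t_0}^tL+\frac{\alpha_kr_k(t_0)}2. \tag{6}
$$

**Lemma A.9 (Small features share a speed).** *If $r_k\le1/8$, then $A_k=(1+O(r_k))\,\mathbb Eq$ and $B_k=O(\mathbb Eq)$, with universal constants.*

*Proof of Theorem 2.2.* Part (a) follows from (5) and Lemma A.6.

For (b), let $F_t(r)$ be the value of $L+\frac\lambda2\sum_lr_l$ when the rows have squared norms $r=(r_l)_l$ and the directions reached by the flow at time $t$. The similarities are linear in $r$, so $F_t$ is convex. The radial part of the flow is $\dot r_l=-4r_l\,\partial F_t/\partial r_l$. Thus the potential $\Phi=\sum_l(r_l-r_l^*\log r_l)$ satisfies
$$
\dot\Phi=-4\langle\nabla F_t(r),r-r^*\rangle\le-4\big(F_t(r)-F_t(r^*)\big)\le-4\big(L-F_t(r^*)\big).
$$
By (a), $\psi_l\to0$ whenever $\alpha_l>0$, and $r_l^*=0$ otherwise. Therefore
$$
F_t(r^*)\to L(\Theta^*)+\frac\lambda2\sum_lr_l^*\le6m\mathcal R(\alpha)+\lambda\|\alpha\|_1.
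$$
Since $\Phi$ is bounded below, $\limsup_{t\to\infty}t^{-1}\int_0^tL$ obeys the same upper bound. Now apply (6). ∎

*Proof of Theorem 2.3.* Represent each initial direction as a normalized standard Gaussian vector. Gaussian tail and density bounds, a union bound and the law of large numbers show that, with probability $1-o(1)$,
$$
K^{-4}\le\cos^2\psi_l(0)\le\frac{5\log K}{K}\quad\text{for all }l,\qquad \sum_{l\ge2}\cos^2\psi_l(0)\ge\frac12.
$$
We work on this event and take $K$ large.

For (b), the noisy correlations satisfy $\|\tilde\alpha\|_2^2\le2$ and $\prod_l(1-\tilde\alpha_l^2/2)\ge1/4$. Hence $\mathcal R(\tilde\alpha)\ge1/5$. Theorem 2.2(a) gives $\tan\psi_l(t)\le K^2e^{-\tilde\alpha_lt/35}$, which proves both claims.

For (a), we show that the loss becomes tiny before feature 1 aligns. Put $r_0=(\log K)^{-2}$ and $s_*=5/(K\log K)$. Then $s_l(0)\le s_*$ for all $l$, and $r_l\le s_l+r_0$ at all times by Lemma A.3. Change time to $\tau=\int_0^t\mathbb Eq$. While all $r_l\le1/8$, equation (5) and Lemma A.9 give
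$$
\frac{d\log s_l}{d\tau}=4\alpha_l+O(r_l),\qquad \frac{d\log\cot\psi_1}{d\tau}=2\alpha_1+O(r_1). \tag{7}
$$
Let $c_0\le1/32$ be a small universal constant, and set $\tau_1=\frac14\log(c_0/s_*)\le\log K$. We claim that
$$
\frac12\le\frac{s_l}{s_l(0)e^{4\alpha_l\tau}}\le2\qquad\text{for all }l\text{ and }\tau\le\tau_1. \tag{8}
$$
As long as (8) holds, we have $r_l\le r_0+2s_*e^{4\tau}\le1/8$ and $\int_0^\tau r_l\le r_0\tau_1+c_0/2\le c_0$. By (7), the ratio in (8) is then $e^{O(c_0)}$. For small $c_0$ it lies strictly between $1/2$ and $2$, so the claim follows by continuity. Lemmas A.6 and A.9 bound $\mathbb Eq$ away from zero during this phase. Hence $\tau_1$ is reached at a finite time $t_1$.

At time $t_1$, equations (7) and (8) give
$$
\cot\psi_1=O\left(\sqrt{\frac{\log K}{K}}\,(K\log K)^{\alpha_1/2}\right)=o(1),\qquad
\sum_{l\ge2}s_l\ge\frac{r_0c_0}{4s_*}=\frac{c_0K}{20\log K}.
$$
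By $\ell\le\sum_{j\ge2}e^{z_j-z_1}$, (2) and (3),
$$
L\le m\prod_l\big((1+a_l)^2-2r_l^2\big)^{-1/2}.
$$
The factor for $l=1$ is at most 2. For $l\ge2$ we have $a_l=s_l\le1/8$, so
$$
(1+a_l)^2-2r_l^2\ge1+s_l-4r_0^2\ge\exp(s_l/2-8r_0^2).
$$
Thus, with $c=c_0/100$,
$$
L(\Theta(t_1))\le2m\exp\left(-\frac{c_0K}{80\log K}+\frac{4K}{\log^4K}\right)\le e^{-cK/\log K}.
$$
The loss is nonincreasing. By (6), during the next $e^{cK/\log K}$ units of time, $\cot\psi_1$ grows by a factor of at most $e^3$. Since $\psi_1$ is monotone, (a) follows. ∎

### A.4 Proofs of Lemmas

*Proof of Lemma A.3.* By (2), $L$ depends only on the numbers $a_l$ and $r_l$. Lemma A.1 gives
$$
\frac{\partial L}{\partial a_k}=\mathbb E\big[X_k^2(\partial_1\ell-a_k\partial_1^2\ell)\big]=-A_k,\qquad
\frac{\partial L}{\partial r_k}=r_k\,\mathbb E\Big[X_k^2\sum_j\partial_j^2\ell\Big]=r_kB_k.
$$
The chain rule yields the gradient formula.

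The gradient flow of the smooth nonnegative function $L+\frac\lambda2\sum_lr_l$ exists for all time. Along it,
$$
\frac d{dt}\mu_k^T\theta_k=(2\alpha_kA_k-2r_kB_k-\lambda)\,\mu_k^T\theta_k,\qquad
\dot\theta_k^\perp=-(2r_kB_k+\lambda)\,\theta_k^\perp.
$$
These equations imply all the claims about the flow. In particular, $\dot\psi_k=-\alpha_kA_k\sin2\psi_k$.

The angle is a bounded function of $\theta_k$ and is smooth near any point with $0<\psi_k<\pi/2$. At such a point, its first-order Taylor remainder is at most a constant times the squared increment, for all increments. Since $\mathbb E\nabla\mathcal L=\nabla L$ and $\mathbb E\|\nabla\mathcal L\|^2<\infty$, equation (4) follows. ∎

To prove Lemma A.4, we replace the random negative views by deterministic quantile curves and prove positivity along each curve. Define
$$
H(y,\sigma)=\mathbb E\exp\Big(-\sum_{j\ge2}e^{c_j+\sigma Y_j-y}\Big).
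$$
This function is smooth and even in $\sigma$. For each $\sigma$, it is a distribution function in $y$ with density $h=\partial_yH\in(0,1]$. For each $\nu\in(0,1)$, the equation $H(\Lambda(\sigma),\sigma)=\nu$ therefore defines a smooth function $\Lambda=\Lambda_\nu$ on $\mathbb R$.

**Claim A.10 (Quantile curves).** *For $\sigma>0$, we have $\Lambda'(\sigma)=\sigma(1-D(\sigma))$, where $D\ge0$ and $D'(\sigma)\le1/\sigma$.*

*Proof.* Put $\varepsilon_j=e^{c_j+\sigma Y_j-\Lambda(\sigma)}$ and $W_j=Y_j-\Lambda'(\sigma)$. Let $\langle\cdot\rangle$ and $\operatorname{Var}$ refer to the law in which $Y_j$ has density proportional to $\exp(-Y_j^2/2-\varepsilon_j)$. Set
$$
M_1=\sum_{j\ge2}\langle\varepsilon_j\rangle,\qquad M_2=\sum_{j\ge2}\langle\varepsilon_j^2\rangle.
$$
By independence, $-\sum_{j\ge2}\log\mathbb Ee^{-\varepsilon_j}=-\log\nu$. Differentiating once and twice in $\sigma$ gives
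$$
\sum_{j\ge2}\langle\varepsilon_jW_j\rangle=0,\qquad
M_1\Lambda''=\sum_{j\ge2}\Big(\langle\varepsilon_jW_j^2\rangle-\operatorname{Var}(\varepsilon_jW_j)\Big). \tag{9}
$$
Integration by parts gives $\langle\varepsilon_jY_j\rangle=\sigma\langle\varepsilon_j-\varepsilon_j^2\rangle$. The first identity in (9) therefore says that $\Lambda'=\sigma(1-D)$ with $D=M_2/M_1\ge0$.

As functions of $Y_j$, the potential $Y_j^2/2+\varepsilon_j$ has second derivative $1+\sigma^2\varepsilon_j$, and $\varepsilon_jW_j$ has derivative $\varepsilon_j(1+\sigma W_j)$. By Lemma A.2,
$$
\operatorname{Var}(\varepsilon_jW_j)\le\left\langle\frac{\varepsilon_j^2(1+\sigma W_j)^2}{1+\sigma^2\varepsilon_j}\right\rangle\le\langle\varepsilon_j^2+\varepsilon_jW_j^2\rangle.
$$
The last step is the Cauchy–Schwarz inequality $(1+\sigma W)^2\le(1+\sigma^2\varepsilon)(1+W^2/\varepsilon)$. The second identity in (9) now gives $\Lambda''\ge-D$. Since $\Lambda''=1-D-\sigma D'$, we obtain $\sigma D'\le1$. ∎

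**Claim A.11 (Reflection).** *Let $C$ be continuous on $[0,\infty)$ and smooth on $(0,\infty)$. Suppose that $C'(x)=-x\delta(x)$, where $\delta\ge0$ and $\delta'(x)\le1/x$. Put $\xi(x)=x/2-C(x)/x$. Then, for every $\kappa>0$,*
$$
\int_0^\infty\xi(x)\,e^{-\kappa\xi(x)^2-C(x)}\,dx\in(0,\infty].
$$

*Proof.* The function $C$ is nonincreasing. If $C(0)\le0$, the integrand is positive everywhere. Otherwise $x^2/2-C(x)$ has a unique zero $x_0>0$, and $\xi$ is negative before $x_0$ and positive after it. Differentiation gives
$$
\xi'(x)=1-\frac{\xi(x)}x+\delta(x). \tag{10}
$$
So on $(0,x_0]$ we have $\xi'\ge1$, and $\xi$ increases from $-\infty$ to $0$.

For $x>x_0$, let $\hat x\in(0,x_0)$ be the unique point with $\xi(\hat x)=-\xi(x)$. The map $x\mapsto\hat x$ is smooth and tends to $x_0$ as $x\downarrow x_0$. It tends to $0$ as $x\to\infty$, because $\xi(x)\ge x/2-C(0)/x$.

The inequality $C(x)\le C(\hat x)$ reads $x^2/2-x\xi(x)\le\hat x^2/2+\hat x\xi(x)$. Equivalently, $\xi(x)\ge(x-\hat x)/2$. Using (10) and $\delta'\le1/x$, we get
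$$
\xi'(\hat x)-\xi'(x)=\xi(x)\Big(\frac1{\hat x}+\frac1x\Big)-\big(\delta(x)-\delta(\hat x)\big)
\ge\frac12\Big(\frac x{\hat x}-\frac{\hat x}x\Big)-\log\frac x{\hat x}>0,
$$
where the last step is $\sinh y>y$ for $y>0$. Hence $-d\hat x/dx=\xi'(x)/\xi'(\hat x)<1$.

Let $f=|\xi|e^{-\kappa\xi^2-C}$. It is bounded on $(0,x_0)$, and $f(\hat x)\le f(x)$ because $C(\hat x)\ge C(x)$. The substitution rule, which does not require $\hat x$ to be monotone, gives
$$
\int_0^{x_0}f=\int_{x_0}^\infty f(\hat x)\Big(-\frac{d\hat x}{dx}\Big)dx<\int_{x_0}^\infty f.
$$
This is the claim. ∎

*Proof of Lemma A.4.* Let $Z=\sum_{j\ge2}e^{z_j-z_1}$. For $n\in\{1,2\}$,
$$
p^nq=\frac{Z}{(1+Z)^{n+1}}=\frac1{n!}\int_0^\infty t^{n-1}e^{-t}\,(tZ)e^{-tZ}\,dt.
$$
Replacing $Z$ by $tZ$ only changes $c$, and both $Ze^{-Z}$ and $\partial_1(Ze^{-Z})$ are bounded. It therefore suffices to prove the inequality for $g=Ze^{-Z}=\partial_1e^{-Z}$ and every $c$. A common shift of the $c_j$ does not change $Z$, so we may take $c_1=0$.

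Set $x=rX/a$, $Y=Y_1$ and $\xi=x-Y$. Then $\xi$ is independent of $Y$ and has variance $\rho=r^2/a^2-1>0$. The density of $(x,Y)$ is proportional to $\exp(-Y^2/2-\xi^2/(2\rho))$. Averaging over $Y_2,\dots,Y_m$ shows that
$$
\mathbb E\big[X^2(g-a\,\partial_1g)\big]=\frac{a^2}{r^2}\,\mathbb E\big[x^2(h-a\,\partial_yh)\big],
$$
where $h$ and $\partial_yh$ are evaluated at $(axY,ax)$. At fixed $x$, the derivative of $h(axY,ax)$ in $Y$ is $ax\,\partial_yh$. Integrating by parts in $Y$ gives
$$
\mathbb E\big[x^2(h-a\,\partial_yh)\big]=\mathbb E\big[xh\,(x-Y+\xi/\rho)\big]=(1+1/\rho)\,\mathbb E[x\xi h].
$$
The last expectation converges absolutely. By the symmetry $(x,Y)\mapsto(-x,-Y)$, it is twice its contribution from $x>0$. For each $x>0$, substitute $\nu=H(axY,ax)$, so that $d\nu=axh\,dY$. By Fubini's theorem, $\mathbb E[x\xi h]$ is a positive multiple of
$$
\int_0^1\int_0^\infty\xi\,\exp\Big(-\frac{Y^2}2-\frac{\xi^2}{2\rho}\Big)\,dx\,d\nu,\qquad Y=\frac{\Lambda_\nu(ax)}{ax},\quad \xi=x-Y.
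$$

Fix $\nu$ and put $C(x)=\Lambda_\nu(ax)/a-x^2/2$. Then $Y=x/2+C/x$ and $\xi=x/2-C/x$, so $Y^2=\xi^2+2C$. The inner integral is thus the one in Claim A.11, with $\kappa=(1+1/\rho)/2$. By Claim A.10, $C'=-x\delta$ with
$$
\delta(x)=1-a+aD(ax)\ge0,\qquad \delta'(x)=a^2D'(ax)\le\frac ax\le\frac1x.
$$
Both bounds use $a\le1$. Claim A.11 shows that the inner integral is positive for every $\nu$. ∎

*Proof of Lemma A.5.* For $\sigma>0$ and large $m$, let $M=\log(m-1)+\sigma^2/2-w\sigma^2>0$. Besides $k$ and $k'$, take $n$ features with
$$
\theta_l=(\sigma/\sqrt n)^{1/2}\mu_l,\qquad \alpha_l=\frac{M}{\sigma\sqrt n}.
$$
For large $n$ we have $\alpha_l\le1$. These features have $r_l^2=\sigma^2/n$ and $a_l=M/n$. We evaluate
$$
1-A_k=\mathbb E\big[X_k^2(p-a_kpq)\big]=\mathbb E\big[X_k^2f(\log(p/q))\big]
$$
in three successive limits. Here $f=\phi-a_k\phi'$ and $\phi(y)=1/(1+e^{-y})$, so $f$ is bounded and continuous.

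First let $n\to\infty$. By (2) and the law of large numbers, the contribution of the new features to $z$ converges in law to $Me_1+\sigma G$. The vector $G\sim\mathcal N(0,I_m)$ is independent of features $k$ and $k'$.

Next let $m\to\infty$. The law of large numbers, conditionally on $X_k$ and $X_{k'}$, gives
$$
\frac1{m-1}\sum_{j\ge2}e^{z_j}\to\exp\Big(\frac{\sigma^2+r_k^2X_k^2+r_{k'}^2X_{k'}^2}2\Big).
$$
Hence $1-A_k\to\mathbb E[X_k^2f(T+N)]$, where $N\sim\mathcal N(-w\sigma^2,\sigma^2)$ is independent of both features and
$$
T=\sum_{l\in\{k,k'\}}\big(r_lX_lY_{l1}-r_l^2X_l^2/2\big).
$$

Finally, multiply by $\sigma\sqrt{2\pi}\,e^{w^2\sigma^2/2}$ and let $\sigma\to\infty$. The rescaled density of $N$ is $e^{-wy-y^2/(2\sigma^2)}$, which increases to $e^{-wy}$. Since $0<w<1$, the integral $J=\int e^{-wy}\phi(y)\,dy$ is finite and positive, and $\int e^{-wy}\phi'(y)\,dy=wJ$. Moreover,
$$
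\mathbb E[e^{wT}\mid X]=\prod_{l\in\{k,k'\}}e^{(1-\Delta_l)X_l^2/2},\qquad \Delta_l=(1-wa_l)^2+w(1-w)r_l^2>0.
$$
By dominated convergence and (3), the rescaled limit of $1-A_k$ is
$$
\mathbb E[X_k^2e^{wT}]\int e^{-wy}f(y)\,dy=J(1-wa_k)\,\Delta_k^{-3/2}\Delta_{k'}^{-1/2}.
$$
The same computation applies with noise. So the rescaled limit of $\tilde A_k-A_k$ is
$$
J(1-wa_k)\,\Delta_k^{-3/2}\big(\Delta_{k'}^{-1/2}-\tilde\Delta_{k'}^{-1/2}\big).
$$
Since $\tilde\Delta_{k'}-\Delta_{k'}=2w(1-\beta)a_{k'}(1-w\bar a)$, this limit is negative. Choosing $\sigma$, then $m$, then $n$ large enough gives a finite environment with $\tilde A_k<A_k$. ∎

For the next two proofs, put
$$
\gamma_l=\frac{\alpha_l^2}{2-\alpha_l^2},\qquad S=\sum_l\gamma_lX_l^2,\qquad \Pi=\mathbb Ee^{-S/2}=\prod_l(1-\alpha_l^2/2)^{1/2}.
$$
Let $\mathbb E'$ denote expectation after reweighting by $e^{-S/2}/\Pi$. Under this law the $X_l$ are independent centered Gaussians with variances $1-\alpha_l^2/2$. Thus $S$ is distributed as $\frac12\sum_l\alpha_l^2G_l^2$, with $G_l$ independent and standard.

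*Proof of Lemma A.6.* Given $X$, the difference $z_1-z_2$ is Gaussian with mean $\sum_la_lX_l^2$ and variance $\sum_l(2r_l^2-a_l^2)X_l^2$. By Cauchy–Schwarz and $a_l\le\alpha_lr_l$, its squared mean is at most $S$ times its variance. Also $q\ge1/2$ when $z_2\ge z_1$. The Gaussian tail bound $\Pr(G\ge y)\ge e^{-y^2/2}/(\sqrt{2\pi}(1+y))$, valid for $y\ge0$, now gives
$$
A_k\ge\mathbb E[X_k^2q]\ge\frac{\Pi}{2\sqrt{2\pi}}\,\mathbb E'\frac{X_k^2}{1+\sqrt S}.
$$
We have $\mathbb E'X_k^2\ge1/2$. After a further reweighting by $X_k^2/\mathbb E'X_k^2$, the mean of $S$ is $\|\alpha\|_2^2/2+\alpha_k^2\le\frac32\|\alpha\|_2^2$. By Jensen's inequality,
$$
A_k\ge\frac{\Pi}{4\sqrt{2\pi}\,\big(1+\sqrt{3/2}\,\|\alpha\|_2\big)}\ge\frac{\mathcal R(\alpha)}{13}.\qquad∎
$$

*Proof of Lemma A.7.* The case $\alpha=0$ is immediate. Otherwise, at $\Theta^*$ and given $X$, we have $z_1-z_j\sim\mathcal N(2S,4S)$ for $j\ge2$. Its density at $y$ is $e^{-S/2}e^{y/2}$ times the density of $\mathcal N(0,4S)$. The function $e^{y/2}\log(1+e^{-y})$ is at most 1 and has integral $2\pi$. Since $\ell\le\sum_{j\ge2}\log(1+e^{z_j-z_1})$,
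$$
L(\Theta^*)\le m\,\Pi\,\mathbb E'\min\big(1,\sqrt{\pi/(2S)}\big).
$$
If $\|\alpha\|_2\le5$, the expectation is at most $1\le6/(1+\|\alpha\|_2)$. Suppose instead that $\|\alpha\|_2>5$. Under $\mathbb E'$, the variable $S$ has mean $\|\alpha\|_2^2/2$ and variance at most $\|\alpha\|_2^2/2$. By Chebyshev's inequality, the event $S<\|\alpha\|_2^2/4$ has probability at most $8/\|\alpha\|_2^2$. The expectation is therefore at most
$$
\frac{\sqrt{2\pi}}{\|\alpha\|_2}+\frac8{\|\alpha\|_2^2}\le\frac6{1+\|\alpha\|_2}.\qquad∎
$$

The last two proofs use the operator
$$
\mathcal G_k=2a_k\partial_1+(r_k^2-a_k^2)\partial_1^2+r_k^2\sum_{j\ge2}\partial_j^2.
$$
For $f\in\{\ell,q\}$, let $\varphi(y)=\mathbb E[f\mid X_k^2=y]$. By (2) and Lemma A.1, $\varphi'(y)=\frac12\mathbb E[\mathcal G_kf\mid X_k^2=y]$. Gaussian integration by parts gives $\mathbb E[(X_k^2-1)\varphi(X_k^2)]=2\mathbb E[X_k^2\varphi'(X_k^2)]$. Hence
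$$
\mathbb E[X_k^2f]-\mathbb Ef=\mathbb E[X_k^2\,\mathcal G_kf]. \tag{11}
$$

*Proof of Lemma A.8.* For $f=\ell$, the right side of (11) equals $-a_k\mathbb E[X_k^2q]-a_kA_k+r_k^2B_k$. Using $q\le\ell$, $pq\le q$ and (5), we obtain
$$
A_k\le\mathbb E\big[X_k^2(\ell+a_kq)\big]=L-(a_kA_k-r_k^2B_k)=L-\frac{\dot r_k}4-\frac{\lambda r_k}2.
$$
Integrating the first equation in (5) and using $r_k(t)\ge0$ gives (6). ∎

*Proof of Lemma A.9.* The formulas in Section A.2 show that $|\partial_1q|$, $|\partial_1^2q|$ and $\sum_{j\ge2}|\partial_j^2q|$ are each at most $q$. So $|\mathcal G_kq|\le(2a_k+2r_k^2)q\le4r_kq$, and (11) gives
$$
\big|\mathbb E[X_k^2q]-\mathbb Eq\big|\le4r_k\,\mathbb E[X_k^2q].
$$
As $4r_k\le1/2$, it follows that $\mathbb E[X_k^2q]=(1+O(r_k))\,\mathbb Eq$. The lemma now follows from $0\le a_kpq\le r_kq$ and $1-\sum_jp_j^2\le1-p^2\le2q$. ∎
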